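\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{property}{Property}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{A one-stage proof of superlinear convergence for BFGS on the Douglas-Rachford envelope}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit QND2R, the distributed BFGS method of Yi and Freris, and give a short, self-contained proof that it converges superlinearly from any initialization and eventually takes only unit steps. Earlier analyses first establish global convergence and then run a second argument for the superlinear rate. We obtain both from one Lyapunov function that decreases in every round.
\end{abstract}

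\section{Introduction}
Many learning tasks ask a server and $m$ clients, each holding a private loss $f_i$, to
\begin{align}
\underset{x\in\mathbb{R}^d}{\text{minimize}}\,\,\sum_{i=1}^m f_i(x)+\frac{\lambda}{2}\|x\|^2,\label{pro1}
\end{align}
where $\lambda>0$. The method QND2R of Yi and Freris \cite{yi} runs BFGS on the Douglas-Rachford envelope \cite{patrinos} of the dual problem, and replaces line search by a choice between two stepsizes. Their main theorem asserts global superlinear convergence, with unit steps from some round on. A later version with Chang \cite{chang} extends the statement to convex losses and to a range of envelope parameters.

Theorems of this kind go back to Powell \cite{powell} and are proved in two stages. In the standard treatment by Byrd and Nocedal \cite{byrd}, a trace and log-determinant potential first shows that a fixed fraction of the search directions are good. This yields a linear rate, so the secant errors are summable. The potential is then used a second time, now centered at the optimal Hessian, to verify the condition of Dennis and Mor\'e \cite{dennis}. The proof in \cite{yi} imports the two uses as \cite[Thms.~2.1 and 3.2]{byrd}, and leaves implicit the summability that links them. The non-asymptotic analyses in \cite{rodomanov,jin,yu} give explicit rates, and they too begin with a global linear rate. Closer in form to our argument, \cite{kumada} adds a multiple of the square root of the optimality gap to a matrix potential. However, that method has a gradient descent safeguard which contracts the gap by a fixed factor in every iteration, and QND2R has no such safeguard.

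In this paper, we show that the first stage can be dropped. The potential centered at the optimal Hessian rises by at most a multiple of the optimality gap, and falls by an amount that measures how poor the search direction is. If the direction is poor, the fall outweighs the rise, however far the iterate is from the solution. Otherwise the gap contracts, and its decrease pays for the rise. Hence the potential plus a multiple of the gap is a Lyapunov function. We are not aware of an earlier use of this coupling.

The ingredients that we couple are known, and we reprove them. The potential is from \cite{byrd}. The form of its update identity and the descent estimate follow Rodomanov \cite[Lemma~2.1, Thm.~4.12]{rodomanov}. That only the squares of the secant errors matter is also exploited in \cite{an}. The last step is the classical argument of \cite{dennis}.

\noindent\textbf{Contributions}:
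\begin{enumerate}
\item We prove one inequality (Lemma~\ref{lem}) that gives convergence, bounded BFGS matrices, and the Dennis-Mor\'e condition at once. It needs no count of good rounds and no preliminary rate.
\item We deduce the theorem of \cite{yi} in full, including its extension in \cite{chang}. No convergence result for quasi-Newton methods is invoked.
\end{enumerate}

\section{Algorithm Description}
We recall the iteration of \cite{yi}. The order in which messages are exchanged does not affect the iterates and is omitted.

\subsection{BFGS on the envelope of the dual problem}
Let $F(x):=\sum_{i}f_i(x_i)$ for $x\in\mathbb{R}^{md}$, and let $F^\star$ be its convex conjugate. The dual of the consensus form of (\ref{pro1}) minimizes $h_1+h_2$, where $h_1(y):=F^\star(-y)$ and $h_2(y):=\frac{1}{2\lambda}\|\sum_i y_i\|^2$. Its Douglas-Rachford envelope, denoted $H_\gamma^{\text{DR}}$ in \cite{yi}, is
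\begin{align}
H(y):=h_2^\gamma(y)-\gamma\|\nabla h_2^\gamma(y)\|^2+h_1^\gamma\big(y-2\gamma\nabla h_2^\gamma(y)\big),\label{DRE}
\end{align}
with $h^\gamma(y):=\inf_z\{h(z)+\frac{1}{2\gamma}\|y-z\|^2\}$. One local solve per client provides both $H(y)$ and $\nabla H(y)$.

Write $g_k:=\nabla H(y^k)$, $s_k:=y^{k+1}-y^k$, and $z_k:=g_{k+1}-g_k$. The method performs
\begin{subequations}
\begin{align}
B_{k+1}&=B_k-\frac{B_ks_ks_k^\top B_k}{s_k^\top B_ks_k}+\frac{z_kz_k^\top}{s_k^\top z_k},&&k\geq0,\label{bfgs}\\
p^k&=B_k^{-1}g_k,\quad y^{k+1}=y^k-\eta^kp^k,&&k\geq1.\label{step}
\end{align}
\end{subequations}
The server stores $B_k^{-1}$ and uses the equivalent inverse form of (\ref{bfgs}); see \cite[Sec.~6.1]{nocedal}.

\subsection{Stepsize selection}
Let
\begin{align}
q_k:=\frac{\|s_k-B_k^{-1}z_k\|}{\|B_k^{-1}s_k\|}+\frac{1}{\gamma}\|s_k\|+\|g_k\|.\label{q}
\end{align}
Two tests determine the stepsize of round $k$:
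\begin{align}
q_{k-1}&\geq\frac{(1-2\sigma)\,g_k^\top p^k}{4\|p^k\|^2},\tag{$\mathcal{A}$}\label{A}\\
H(y^k-p^k)&\leq H(y^k)-\sigma\,g_k^\top p^k.\tag{$\mathcal{B}$}\label{B}
\end{align}
They are combined as in Alg.~1, which stops if $g_k=0$.

\begin{algorithm}[t]
\caption{QND2R \cite{yi} (iterates only)}
\textbf{initialization}: $y^0\neq y^1$, symmetric $B_0\succ0$
\begin{algorithmic}[1]
\For{$k=1,2,3,\hdots$}
\State compute $q_{k-1}$, $B_k$, and $p^k$
\If{(\ref{A}) fails and (\ref{B}) holds}
\State $\eta^k=1$
\Else
\State $\eta^k=\delta\,g_k^\top p^k/\|p^k\|^2$
\EndIf
\State $y^{k+1}=y^k-\eta^kp^k$
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Convergence Analysis}
Throughout this section, the parameters satisfy
\begin{align}
0<\gamma<\lambda/m,\qquad 0<\sigma<1/2,\qquad 0<\delta\leq\gamma,\label{par}
\end{align}
and the losses satisfy the following.

\begin{assumption}\label{ass1}
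Each $f_i$ is twice differentiable, with $0\preceq\nabla^2f_i(x)\preceq L_2I$ for all $x\in\mathbb{R}^d$.
\end{assumption}

\begin{assumption}\label{ass2}
Each $\nabla^2f_i$ is $L_3$-Lipschitz.
\end{assumption}

This contains the setting of \cite{yi}, where the $f_i$ are strongly convex, $\gamma=\frac{\lambda}{3m}$, and $\delta\in(0,\gamma)$. We start with the regularity of the envelope; the Hessian formula below also appears in \cite{chang}.

\begin{property}\label{prop1}
There are constants $\mu>0$ and $M\geq0$ such that $\mu I\preceq\nabla^2H\preceq\frac1\gamma I$ and $\nabla^2H$ is $M$-Lipschitz.
\end{property}

\begin{proof}
Let $Q:=\frac1m\mathbf{1}_m\mathbf{1}_m^\top\otimes I_d$, an orthogonal projector. Put $\tau:=\frac{m\gamma}{m\gamma+\lambda}\in(0,\frac12)$ and $R:=I-2\tau Q$, so that $(1-2\tau)I\preceq R\preceq I$. From $h_2(y)=\frac{m}{2\lambda}\|Qy\|^2$ we get $h_2^\gamma(y)=\frac{\tau}{2\gamma}\|Qy\|^2$. The conjugate of a sum of finite convex functions is the infimal convolution of their conjugates \cite[Thm.~16.4]{rockafellar}, so $h_1^\gamma(y)=G^\star(-y)$ with $G:=F+\frac\gamma2\|\cdot\|^2$. Thus
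\[
H(y)=\tfrac{\tau(1-2\tau)}{2\gamma}\|Qy\|^2+G^\star(-Ry).
\]
Since $\gamma I\preceq\nabla^2G\preceq(L_2+\gamma)I$, the map $\nabla G$ is a bijection with $\frac1\gamma$-Lipschitz inverse $\nabla G^\star$. With $x(y):=\nabla G^\star(-Ry)$, the inverse function theorem gives
\[
\nabla^2H(y)=\tfrac{\tau(1-2\tau)}{\gamma}Q+R\,[\nabla^2G(x(y))]^{-1}R.
\]
The lower bound follows with $\mu=(1-2\tau)^2/(L_2+\gamma)$, and the upper bound from $\gamma\nabla^2H\preceq2\tau Q+R^2\preceq I$. Finally, $\nabla^2G$ is block diagonal, hence $L_3$-Lipschitz, and $x(\cdot)$ is $\frac1\gamma$-Lipschitz. The identity $X^{-1}-Y^{-1}=X^{-1}(Y-X)Y^{-1}$ then gives $M=L_3/\gamma^3$.
\end{proof}

In particular, $H$ has a unique minimizer $y^\star$ and satisfies the usual bounds for a strongly convex function:
\begin{align}
\frac\mu2\|y-y^\star\|^2\leq H(y)-H(y^\star)\leq\frac{1}{2\mu}\|\nabla H(y)\|^2.\label{sc}
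\end{align}

Next we record the algebra of one update. Let $A:=\nabla^2H(y^\star)$ and $\phi(t):=t-1-\ln t$. The function $\phi$ is nonnegative, vanishes only at $1$, and its sublevel sets are compact in $(0,\infty)$. For $B\succ0$, let
\[
\psi(B):=\tr(A^{-1}B)-\ln\det(A^{-1}B)-md.
\]
This is the sum of $\phi$ over the eigenvalues of $A^{-1/2}BA^{-1/2}$. Hence $\psi\geq0$, and a bound on $\psi(B)$ bounds both $\|B\|$ and $\|B^{-1}\|$. For a pair of vectors $(s,u)$ with $s^\top u>0$, let
\[
a:=\frac{u^\top A^{-1}u}{s^\top u},\quad b:=\frac{s^\top u}{s^\top As},\quad\omega(s,u):=a-1-\ln b.
\]

\begin{property}\label{prop2}
We have $\omega(s,u)\geq\max\{\phi(a),\phi(b)\}$ and
\begin{align}
\omega(s,u)\leq a+\frac1b-2=\frac{\|A^{-1/2}(u-As)\|^2}{s^\top u}.\label{square}
\end{align}
Moreover, if $B_k\succ0$ and $s_k^\top z_k>0$, then $B_{k+1}\succ0$ and
\begin{align}
\psi(B_{k+1})=\psi(B_k)-\omega(s_k,B_ks_k)+\omega(s_k,z_k).\label{identity}
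\end{align}
\end{property}

\begin{proof}
The first claim holds because $a\geq b$ by Cauchy-Schwarz. For (\ref{square}), use $-\ln b\leq\frac1b-1$ and expand the square.

Take an orthonormal basis that starts with $s_k/\|s_k\|$. Since $B_{k+1}s_k=z_k$, equation (\ref{bfgs}) says that the $(1,1)$ entries of $B_{k+1}$ and $B_k$ have the same Schur complement. Therefore $B_{k+1}\succ0$ and
\[
\frac{\det B_{k+1}}{\det B_k}=\frac{s_k^\top z_k}{s_k^\top B_ks_k}=\frac{b(s_k,z_k)}{b(s_k,B_ks_k)}.
\]
By (\ref{bfgs}), the trace term of $\psi$ changes by $a(s_k,z_k)-a(s_k,B_ks_k)$. This proves (\ref{identity}).
\end{proof}

If Alg.~1 stops, it does so at $y^\star$, so assume $g_k\neq0$ for all $k\geq1$. Since $s_k^\top z_k\geq\mu\|s_k\|^2$, induction gives $B_k\succ0$ and $s_k\neq0$ for all $k$, and the iteration is well defined. For $k\geq1$, set
\[
r_k:=H(y^k)-H(y^\star),
\]
and let $a_k,b_k,\omega_k$ be the values of $a,b,\omega$ at the pair $(p^k,g_k)$. They are also the values at its multiple $(s_k,B_ks_k)$. The following lemma is the heart of the proof.

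\begin{lemma}\label{lem}
There is $K>0$ such that $V_k:=\psi(B_k)+Kr_k$ satisfies
\[
V_{k+1}\leq V_k-r_k-\tfrac12\omega_k\qquad\text{for all }k\geq1.
\]
\end{lemma}

\begin{proof}
\emph{The gap.} We have $r_k-r_{k+1}\geq\sigma\eta^kg_k^\top p^k$. For the unit step this is (\ref{B}). For the other step, $\nabla^2H\preceq\frac1\gamma I$ gives the same bound with $1-\frac{\delta}{2\gamma}\geq\frac12$ in place of $\sigma$. From $\mu I\preceq A\preceq\frac1\gamma I$ and (\ref{sc}),
\[
\eta^k\geq\min\{1,\delta\mu b_k\},\qquad g_k^\top p^k=\frac{g_k^\top A^{-1}g_k}{a_k}\geq\frac{2\gamma\mu r_k}{a_k}.
\]
Hence $r_k$ is decreasing, with
\begin{align}
r_k-r_{k+1}\geq2\sigma\gamma\mu\,\frac{\min\{1,\delta\mu b_k\}}{a_k}\,r_k.\label{descent}
\end{align}

\emph{The matrix.} By (\ref{sc}), both $y^k$ and $y^{k+1}$ lie within distance $\sqrt{2r_k/\mu}$ of $y^\star$. As $z_k=\int_0^1\nabla^2H(y^k+ts_k)s_k\,dt$, we get
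\begin{align}
\|z_k-As_k\|\leq M\sqrt{2r_k/\mu}\,\|s_k\|.\label{secant}
\end{align}
Then (\ref{square}) gives $\omega(s_k,z_k)\leq Cr_k$ with $C:=2M^2/\mu^3$, and (\ref{identity}) becomes
\begin{align}
\psi(B_{k+1})\leq\psi(B_k)-\omega_k+Cr_k.\label{drift}
\end{align}

\emph{The coupling.} Let $W:=2(C+1)r_1$. If $\omega_k\leq W$, then $a_k$ and $b_k$ lie in the compact set $\{\phi\leq W\}\subset(0,\infty)$. So (\ref{descent}) gives $r_k-r_{k+1}\geq c\,r_k$, with $c>0$ independent of $k$. If $\omega_k>W$, then $\frac12\omega_k\geq(C+1)r_k$. In both cases, with $K:=(C+1)/c$,
\begin{align}
(C+1)r_k\leq\tfrac12\omega_k+K(r_k-r_{k+1}),\label{couple}
\end{align}
because both terms on the right are nonnegative. Adding (\ref{couple}) to (\ref{drift}) proves the lemma.
\end{proof}

\begin{theorem}\label{thm}
Let Assumptions~\ref{ass1} and \ref{ass2} and (\ref{par}) hold, and take any $y^0\neq y^1$ and $B_0\succ0$. Unless Alg.~1 stops at the unique minimizer $y^\star$ of (\ref{DRE}), it takes $\eta^k=1$ for all large $k$, and
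\[
y^k\to y^\star,\qquad\frac{\|y^{k+1}-y^\star\|}{\|y^k-y^\star\|}\to0.
\]
\end{theorem}

\begin{proof}
Since $V_k\geq0$, Lemma~\ref{lem} gives $\psi(B_k)\leq V_1$ and $\sum_k(r_k+\frac12\omega_k)\leq V_1$. Thus $B_k$ and $B_k^{-1}$ are bounded, $e_k:=y^k-y^\star\to0$, and $a_k,b_k\to1$. The equality in (\ref{square}), at the pair $(s_k,B_ks_k)$, now yields
\begin{align}
\|(B_k-A)s_k\|=o(\|s_k\|).\label{DM}
\end{align}

\emph{Test (\ref{A}) eventually fails.} The first term of $q_k$ is at most
\[
\|B_k\|\,\|B_k^{-1}\|\,\frac{\|B_ks_k-z_k\|}{\|s_k\|},
\]
which tends to zero by (\ref{secant}) and (\ref{DM}). The other two terms tend to zero because $e_k\to0$. The right side of (\ref{A}) is at least $(1-2\sigma)/(4\|B_k^{-1}\|)$, which stays away from zero.

\emph{Test (\ref{B}) eventually holds.} We have $B_kp^k=g_k=Ae_k+o(\|e_k\|)$, and so $\|p^k\|=O(\|e_k\|)$. Since $p^k$ is parallel to $s_k$, (\ref{DM}) gives $Ap^k=Ae_k+o(\|e_k\|)$, that is,
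\begin{align}
\|e_k-p^k\|=o(\|e_k\|).\label{newton}
\end{align}
Taylor expansion at $y^\star$ therefore gives
\begin{align*}
H(y^k-p^k)-H(y^\star)&=o(\|e_k\|^2),\\
r_k-\sigma g_k^\top p^k&=(\tfrac12-\sigma)\,e_k^\top Ae_k+o(\|e_k\|^2).
\end{align*}
As $\sigma<\frac12$, the second quantity exceeds the first for large $k$, which is (\ref{B}).

Hence $\eta^k=1$ and $e_{k+1}=e_k-p^k$ for all large $k$, and (\ref{newton}) is the superlinear rate.
\end{proof}

\section{Discussions}
\noindent\emph{Linear rate}:\\
The R-linear decay of the gap, which is part of the statement in \cite{chang}, is here a consequence of Theorem~\ref{thm} and not a step towards it. Indeed, $r_{k+1}/r_k\leq\|e_{k+1}\|^2/(\gamma\mu\|e_k\|^2)\to0$. The work of the usual first stage is done by the two cases behind (\ref{couple}).

\medskip
\noindent\emph{Size of the constants}:\\
The weight $K$ depends on the initial gap and can be very large. It appears only in the analysis, and its size is immaterial to an asymptotic statement. For iteration bounds, the longer analyses in \cite{rodomanov,jin,yu} remain the appropriate tool.

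\medskip
\noindent\emph{Other stepsize rules}:\\
Lemma~\ref{lem} uses two facts about the stepsize: the decrease $r_k-r_{k+1}\geq\sigma\eta^kg_k^\top p^k$ and the bound $\eta^k\geq\min\{1,\delta g_k^\top p^k/\|p^k\|^2\}$. Armijo backtracking by halving from the unit step satisfies both with $\delta=\gamma/2$, because every stepsize up to $\gamma g_k^\top p^k/\|p^k\|^2$ passes its test. The same argument therefore proves the classical superlinear convergence of BFGS with backtracking \cite{byrd} for any function with the regularity in Property~\ref{prop1}.

\end{document}
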